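# The exact order of the admissible range of $\beta$ in a full-Newton step IIPM for $P_*(\kappa)$-LCP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wu and Zhang gave a full-Newton step infeasible interior-point algorithm for the $P_*(\kappa)$-linear complementarity problem whose feasibility step satisfies $s\Delta x+x\Delta s=\beta xs$. They left open how large $\beta$ may be. Put $K=1+4\kappa$. We prove that the algorithm works for $|\beta|\le c/\sqrt{Kn}$, barrier update $\theta\le c/(K^{3/2}n)$ and threshold $\tau\le c/\sqrt K$, where $c$ is a small absolute constant. For $n\ge5$ and $Kn\ge200$, we construct a problem on which it fails whenever $|\beta|\ge28/\sqrt{Kn}$. In the same range, a second problem shows that the order of $\theta$ is optimal when $\tau\le1/\sqrt K$. The main step is to show that full Newton steps converge from proximity $c/\sqrt K$ in every dimension. This order is also best possible.

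**Keywords:** full-Newton step, infeasible interior-point algorithm, $P_*(\kappa)$-linear complementarity problem, region of convergence, lower bound.

## 1. Introduction

We study the linear complementarity problem (LCP)

$$(P)\qquad s=Mx+q,\quad xs=0,\quad x\ge0,\ s\ge0,$$

for a $P_*(\kappa)$-matrix $M\in\mathbf R^{n\times n}$. This means [1] that

$$x^TMx\ge-4\kappa\sum_i\max\{x_i(Mx)_i,0\}\quad\text{for all }x\in\mathbf R^n.\tag{1}$$

We write $K=1+4\kappa$ throughout.

Infeasible interior-point methods (IIPMs) with full Newton steps go back to Roos [2]. Mansouri and Roos [3] and Liu and Sun [4] modified his feasibility step, and Zhu and Zhang [5] treated $P_*(\kappa)$-LCP. Li, Wu and Zhang [6] used the equation $s\Delta x+x\Delta s=\beta xs$ for $P_*(\kappa)$-LCP, with the parameters

$$-\frac1{17K^{3/2}\sqrt n}\le\beta\le0,\qquad\theta=\frac1{52K^{5/2}n},\qquad\tau=\frac1{50K^{3/2}}.$$

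They proposed the study of a larger range of $\beta$.

The best iteration bound known to us for IIPMs is $O(K^2n\log(1/\varepsilon))$; see Potra and Sheng [7], and Lee and Yun [8] for full Newton steps. The usual analysis guarantees convergence of Newton's method only from proximity $O(1/K)$. Recently Ma, Végh and Vladu [9] passed this limit for feasible methods. They showed that $O(\min\{K\sqrt n,\ n^{9/8}\sqrt K\})$ Newton steps reduce the gap by a constant factor, so the better power of $K$ costs a power of $n$. On the negative side, Gu and Roos [10] showed that the estimate behind the factor $n$ in [2] has the right order.

Here we show that each of the three parameters of [6] can be multiplied by a factor of order $K$. We then give examples showing that this order is final for $\beta$, for the region of convergence of the centering steps, and, when $\tau\le1/\sqrt K$, for $\theta$.

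The positive part rests on the convergence of full Newton steps from proximity $c/\sqrt K$, with no loss in $n$. With one centering step per iteration, the same analysis gives $O(K^{3/2}n\log(1/\varepsilon))$ steps from the standard infeasible start. From a well-centered feasible start it gives $O(\sqrt{Kn}\log(1/\varepsilon))$ steps. These bounds improve those of [7, 8] and [9], respectively.

The idea of measuring Newton steps in a norm that depends on the matrix comes from [9]. Their norm is a diagonal weighting, while ours is defined by a recursion and estimated by complex analysis.

Products, quotients, absolute values, inequalities and scalar functions of vectors are taken componentwise. The all-one vector is $e$, and $\|\cdot\|$ is the 2-norm. A seminorm is *monotone* if it is nondecreasing in $|y|$. We write $A\lesssim B$ if $A$ is at most an absolute constant times $B$. The proof of Lemma 4 is in the Appendix.

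## 2. Preliminaries

### 2.1 The perturbed problems

As in [6], assume that $(P)$ has a solution $(x^*,s^*)$ and that $\rho_p,\rho_d>0$ satisfy

$$\|x^*\|_\infty\le\rho_p,\qquad\max\{\|s^*\|_\infty,\ \rho_p\|Me\|_\infty,\ \|q\|_\infty\}\le\rho_d.\tag{2}$$

Put $x^0=\rho_pe$, $s^0=\rho_de$, $\mu^0=\rho_p\rho_d$ and $r^0=s^0-Mx^0-q$. Then $\|r^0\|_\infty\le3\rho_d$. For $0\le\nu\le1$ consider

$$(P_\nu)\qquad s-Mx-q=\nu r^0,\quad(x,s)\ge0.$$

Its $\mu$-center is the feasible pair with $xs=\mu e$. Proximity to it is measured by

$$\delta(x,s;\mu)=\tfrac12\|v-v^{-1}\|,\qquad v=\sqrt{xs/\mu}.$$

The feasibility step and the centering step are given, respectively, by

$$M\Delta x-\Delta s=\theta\nu r^0,\qquad s\Delta x+x\Delta s=\beta xs,\tag{3}$$

$$M\Delta x-\Delta s=0,\qquad s\Delta x+x\Delta s=\mu e-xs.\tag{4}$$

Both systems have unique solutions when $(x,s)>0$ [1]. Fig. 1 shows the algorithm of [6], with the stopping test written in terms of the current gap and residual.

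```
x := x⁰;  s := s⁰;  μ := μ⁰;  ν := 1
while max{xᵀs, ν‖r⁰‖} > ε do
    take the full step (3)
    μ := (1−θ)μ;  ν := (1−θ)ν
    while δ(x,s;μ) ≥ τ do take the full step (4)
```

Fig. 1. The algorithm of [6]

Call $(\beta,\theta,\tau)\in\mathbf R\times(0,1)^2$ *admissible* for $(n,\kappa)$ if all iterates are positive and all centering loops end, for every $P_*(\kappa)$-LCP of size $n$, every start satisfying (2) and every $\varepsilon>0$.

### 2.2 Two consequences of the $P_*(\kappa)$ property

The first lemma is a version of [5, Lemma 4.5].

**Lemma 1.** *If $(x,s)>0$ is feasible for $(P_\nu)$ and $\mu=\nu\mu^0>0$, then $\nu\rho_d\|x\|_1\le Kn\mu(1+\|v\|_\infty^2)$.*

*Proof.* Put $(\bar x,\bar s)=\nu(x^0,s^0)+(1-\nu)(x^*,s^*)$. Then $s-\bar s=M(x-\bar x)$ and $(x-\bar x)(s-\bar s)\le xs+\bar x\bar s$. So (1) gives $x^T\bar s+s^T\bar x\le K(x^Ts+\bar x^T\bar s)$. Now use $\bar s\ge\nu\rho_de$ and $\bar x\bar s\le\mu e$. ∎

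**Lemma 2.** *Let $(\hat x,\hat s)$ be the $\mu$-center of $(P_\nu)$. If $(x,s)>0$ is feasible for $(P_\nu)$ and $\delta(x,s;\mu)\le1/\sqrt K$, then all ratios $x_i/\hat x_i$ and $s_i/\hat s_i$ lie between two positive absolute constants.*

*Proof.* Write $x/\hat x=vz$ and $s/\hat s=v/z$. Then

$$(x-\hat x)(s-\hat s)/\mu=(v-e)^2-v(z+z^{-1}-2e).$$

By (1), $\sum_iv_i(z_i+z_i^{-1}-2)\le K\|v-e\|^2\le4K\delta^2\le4$. Since $\delta\le1$, we also have $\sqrt2-1\le v_i\le\sqrt2+1$. ∎

## 3. Analysis of the algorithm

### 3.1 A norm adapted to Newton's method

Fix $(x,s)>0$ and let $D=\operatorname{diag}\sqrt{x/s}$. The matrix $\bar M=DMD$ again satisfies (1), so $I+\bar M$ is invertible. Put

$$N=\tfrac12(I-\bar M)(I+\bar M)^{-1}.$$

If $d_s=\bar Md_x$ and $d_x+d_s=r$, then

$$d_x=r/2+Nr,\qquad d_s=r/2-Nr.\tag{5}$$

**Lemma 3.** *If $|r|\le|Nr|+|b|$, then $\|Nr\|\le\sqrt K\|b\|$. In particular, $\|N\|\le\sqrt K$.*

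*Proof.* With $y=Nr$, (5) gives $d_xd_s=r^2/4-y^2\le(b^2-y^2)/2$. By (1), $(\|b\|^2-\|y\|^2)/2\ge-2\kappa\|b\|^2$. ∎

Define

$$\|y\|_{(0)}=\|y\|,\qquad\|y\|_{(l+1)}=\max_{|r|\le y^2}\|Nr\|_{(l)}^{1/2},\qquad\|y\|_N=\sup_{l\ge0}\|y\|_{(l)}.\tag{6}$$

If $\|\cdot\|_{(l)}$ is a seminorm, then $\|Nr\|_{(l)}=\max_{\lambda\in\Lambda_l}\lambda^Tr$ for a compact set $\Lambda_l$. Therefore

$$\|y\|_{(l+1)}^2=\max_{\lambda\in\Lambda_l}\sum_i|\lambda_i|y_i^2.\tag{7}$$

By induction, every $\|\cdot\|_{(l)}$ is a monotone seminorm, and Lemma 3 gives $\|y\|_{(l)}\le\sqrt K\|y\|$. Hence $\|\cdot\|_N$ is a monotone norm, and

$$\|y\|\le\|y\|_N\le\sqrt K\|y\|.\tag{8}$$

Lemma 3 and (8) yield only $\|Nb\|_N\le K\|b\|$. Our main estimate says that the factor $\sqrt K$ has to be paid just once.

**Lemma 4.** *For all $b\in\mathbf R^n$, $\|Nb\|_N\le1536\sqrt K\|b\|$.*

Put $[r]=\frac12\|r\|_N+\|Nr\|_N$. This norm bounds both $\|d_x\|_N$ and $\|d_s\|_N$ in (5). It satisfies

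$$[r]\le1537\sqrt K\|r\|,\qquad\text{and}\qquad[r]\le\tfrac32\|y\|_N\|z\|_N\ \text{ if }|r|\le|yz|.\tag{9}$$

The first bound follows from (8) and Lemma 4. For the second, scale so that $\|y\|_N=\|z\|_N=1$. Since $|r|\le((|y|+|z|)/2)^2$, definition (6) gives $\|Nr\|_N\le1$. Also $\|r\|_N\le\|y\|_\infty\|z\|_N\le1$.

**Lemma 5.** *Let the vectors $X,S$ satisfy $\|X-e\|_N,\|S-e\|_N\le1/6$. If $d_s=\bar Md_x$ and $Sd_x+Xd_s=g$, then $\omega:=\max\{\|d_x\|_N,\|d_s\|_N\}\le2[g]$.*

*Proof.* We have $d_x+d_s=g-(S-e)d_x-(X-e)d_s$. So (9) gives $\omega\le[g]+\omega/2$. ∎

### 3.2 Effect of one main iteration

Fix $c=10^{-7}$ and $\eta=1/400$. Let $\Phi(x,s;\mu)=[v^2-e]$, where the norm is the one belonging to $(x,s)$. Since $\|v^2-e\|\le2\|v\|_\infty\delta$, (9) shows that

$$\delta(x,s;\mu)\le c/\sqrt K\quad\Longrightarrow\quad\Phi(x,s;\mu)\le\eta.\tag{10}$$

We keep $D$, $N$ and $\mu$ from the beginning of the main iteration, and write its iterates as $(\sqrt\mu\,DX,\sqrt\mu\,D^{-1}S)$. Initially $X=S=v$. System (3) becomes

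$$\bar Md_x-d_s=w,\qquad d_x+d_s=\beta v,\qquad w=\frac{\theta\nu\,xr^0}{\mu v}.$$

**Lemma 6.** *Suppose that $\theta\ge0$ and*

$$\Phi(x,s;\mu)\le\eta,\qquad\sqrt K\|w\|\le7c,\qquad\sqrt{Kn}\max\{|\beta|,\theta\}\le c.$$

*Take the feasibility step, followed by centering steps for $\mu^+=(1-\theta)\mu$.*

*(a) All iterates are positive. After $l\ge1$ centering steps, their proximity for $\mu^+$ is less than $2^{-2^l}$. If the steps are continued, the iterates converge to the $\mu^+$-center.*

*(b) After one centering step, the iterate $(x^+,s^+)$ satisfies $\Phi(x^+,s^+;\mu^+)\le\eta$.*

*Proof.* (a) We have $\|v-e\|_N\le\|v^2-e\|_N\le2\eta$. The pair $(d_x,d_s+w)$ satisfies (5) with $r=\beta v+w$. By (8) and (9),

$$\|d_x\|_N,\ \|d_s\|_N\le1537(1.01c+7c)+7c\le\eta.$$

Thus $\|X-e\|_N,\|S-e\|_N\le3\eta$ after the feasibility step. The first centering step has right-hand side

$$g=(1-\theta)e-XS=-(v^2-e)-\theta e-\beta v^2-d_xd_s,$$

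and $[g]\le\eta+1537\cdot2.01c+\frac32\eta^2\le\frac32\eta$.

Let $(d_x^l,d_s^l)$ be the $l$-th centering step, and let $\omega_l$ be the larger of its two $N$-norms. The next right-hand side is $-d_x^ld_s^l$. As long as Lemma 5 applies, it gives

$$\omega_1\le3\eta,\qquad\omega_{l+1}\le3\omega_l^2\le\omega_l/2.$$

By induction, $\|X-e\|_N$ and $\|S-e\|_N$ never exceed $9\eta<1/6$. So Lemma 5 always applies, and the iterates are positive and convergent. After step $l$,

$$\frac{XS}{1-\theta}-e=\frac{d_x^ld_s^l}{1-\theta}.\tag{11}$$

Hence the proximity is at most $\omega_l^2\le(9\eta)^{2^l}/9<2^{-2^l}$.

(b) Let $(X,S)$ represent $(x^+,s^+)$, and put $d=\sqrt{X/S}$. The scaled matrix at the new point is $\bar M'=\operatorname{diag}(d)\bar M\operatorname{diag}(d)$. Let $N'$ belong to it.

Suppose that $|r|\le y^2$, $z=\bar M'u$ and $u+z=r$. The pair $(du,z/d)$ satisfies the system of Lemma 5 with $g=\sqrt{XS}\,r$. As $\frac56e\le X,S\le\frac76e$, we get

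$$\|N'r\|_N=\tfrac12\|u-z\|_N\le\sqrt{7/5}\cdot2\cdot\tfrac32\cdot\tfrac76\|y\|_N^2\le5\|y\|_N^2.$$

Induction on $l$ in (6), applied to $N'$, now gives $\|y\|_{N'}\le5\|y\|_N$. By (11) and (9),

$$\Phi(x^+,s^+;\mu^+)\le\frac{3\cdot25\,\omega_1^2}{2(1-\theta)}\le342\eta^2\le\eta.\qquad∎$$

### 3.3 Complexity analysis

When $\beta=\theta=0$, the feasibility step vanishes. Lemma 6(a) and (10) then give the following result.

**Theorem 1.** *Let $(x,s)>0$ be feasible for $(P_\nu)$, with $\delta(x,s;\mu)\le c/\sqrt K$. Then full Newton steps (4) keep the iterates positive and converge to the $\mu$-center. After $l$ steps, $\delta<2^{-2^l}$.*

**Theorem 2.** *Let $|\beta|\le c/\sqrt{Kn}$ and $0<\theta\le c/(K^{3/2}n)$. For a start satisfying (2) that is not already an $\varepsilon$-solution, put*

$$J=\left\lceil\frac1\theta\log\frac{2\max\{(x^0)^Ts^0,\|r^0\|\}}\varepsilon\right\rceil.$$

*(a) If $0<\tau\le c/\sqrt K$, then $(\beta,\theta,\tau)$ is admissible. The algorithm stops within $J$ main iterations, each with at most $\lceil\log_2\log_2(1/\tau)\rceil$ centering steps.*

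*(b) If the centering loop is replaced by exactly one centering step, the iterates stay positive and the algorithm stops within $2J$ steps.*

*Proof.* We claim that $\Phi\le\eta$ at the beginning of every main iteration. Initially $\Phi=0$. If $\Phi\le\eta$, then $\|v^2-e\|_\infty\le2\eta$, and Lemma 1 gives

$$\|w\|\le\frac{3\theta\nu\rho_d\|x\|_1}{\mu\min_iv_i}\le7\theta Kn\le\frac{7c}{\sqrt K}.$$

So Lemma 6 applies. In case (a), it bounds the length of the centering loop, and (10) restores the claim. In case (b), Lemma 6(b) restores it.

After $j$ main iterations, the residual is $(1-\theta)^jr^0$ and $x^Ts\le2n\mu^0(1-\theta)^j$. This gives the bound $J$. ∎

For the largest allowed $\theta$, the number $J$ is $O(K^{3/2}n)$ times the logarithm, as against $O(K^{5/2}n)$ in [6]. For a feasible start we have $w=0$, and the same induction with $\beta=0$ covers the classical short-step method.

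**Corollary 1.** *Let $(x,s)>0$ satisfy $s=Mx+q$ and $\delta(x,s;\mu)\le c/\sqrt K$, and let $0<\varepsilon<n\mu$. Repeatedly multiply the barrier parameter by $1-c/\sqrt{Kn}$ and take one full step (4). The iterates stay positive, and $x^Ts\le\varepsilon$ after at most $\lceil c^{-1}\sqrt{Kn}\log(2n\mu/\varepsilon)\rceil$ steps.*

## 4. Worst-case problems

In this section $n\ge5$, $Kn\ge200$ and $\rho_p=\rho_d=1$. Both problems will have $\|Me\|_\infty\le1$ and $0\le q\le e$, so (2) holds with $x^*=0$ and $s^*=q$. To verify (1), we write $p_i=x_i(Mx)_i$ and $\Pi=\sum_i\max\{p_i,0\}$.

### 4.1 The parameter $\beta$ and the region of convergence

**Problem 4.1.** Let $m=\lfloor(n-1)/2\rfloor$ and $q=e-Me$, where

$$(Mx)_i=x_i/3\quad(i\le m),\qquad(Mx)_i=x_i\quad(m<i<n),\qquad(Mx)_n=x_n+\ell(x),$$

$$\ell(x)=\sqrt{K/m}\,\sum_{i=1}^m(x_i-x_{m+i}).$$

The Cauchy–Schwarz inequality gives $\ell(x)^2\le4K\sum_{i<n}p_i$. Hence $p_n\ge-\ell(x)^2/4\ge-K\sum_{i<n}p_i$, which proves (1).

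**Lemma 7.** *On Problem 4.1, the first feasibility step leaves the positive orthant whenever $|\beta|\ge28/\sqrt{Kn}$. Moreover, there is a $\mu$ with $\delta(e,e;\mu)\le14/\sqrt K$ for which the centering step from the feasible pair $(e,e)$ leaves it.*

*Proof.* Here $r^0=0$. The step has $\Delta x_i=3\beta/4$ for $i\le m$ and $\Delta x_i=\beta/2$ for $m<i<n$. Thus

$$\Delta s_n-\Delta x_n=\beta\sqrt{Km}/4,\qquad\Delta s_n+\Delta x_n=\beta.$$

Since $Km\ge Kn/3>64$,

$$\min\{\Delta x_n,\Delta s_n\}\le-\frac{|\beta|(\sqrt{Km}-4)}8\le-\frac{|\beta|\sqrt{Kn}}{16\sqrt3}<-1.$$

For $\beta=28/\sqrt{Kn}$, the same step is the centering step for $\mu=1+\beta$, and $\delta(e,e;\mu)\le\beta\sqrt n/2=14/\sqrt K$. ∎

### 4.2 The parameter $\theta$

**Problem 4.2.** Put $k=1+\kappa$ and $W=x_4+\dots+x_n$. Let

$$(Mx)_1=-\frac Wn,\qquad(Mx)_2=-\frac{W+x_4/k}{2n},\qquad(Mx)_3=-\frac{x_4}2,$$

$$(Mx)_4=\frac{x_1+x_2}{kn}+\frac{x_3}{2k},\qquad(Mx)_i=\frac{x_1+x_2/2}{kn}\quad(i\ge5).$$

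Given $\theta$, take $\nu=(1-\theta)^j$ with $j$ large, and set

$$\hat x=\Big(\frac{kn}{32},\frac{kn}{32},\frac{\sqrt k}{16},8\nu,\dots,8\nu\Big),\qquad\hat s=\frac{\nu e}{\hat x},\qquad q=\frac{\hat s-M\hat x-\nu(e-Me)}{1-\nu}.$$

By construction, $(\hat x,\hat s)$ is the center of $(P_\nu)$ for $\mu=\nu$, and $\|Me\|_\infty\le1$. For $i\ge4$ we have $1/32-\nu\le(1-\nu)q_i\le1/8$. For $i\le3$ we have

$$(1-\nu)q_i=\hat s_i+\nu\big(7|(Me)_i|-1\big),\qquad|(Me)_i|\ge1/5,$$

so $0<q_i\lesssim\nu$. For large $j$ it follows that $0\le q\le e$ and

$$2r_2^0-r_1^0=1+\frac1{kn}-2q_2+q_1\ge\frac12.\tag{12}$$

**Lemma 8.** *The matrix of Problem 4.2 is a $P_*(\kappa)$-matrix.*

*Proof.* Put $a=x_1/n$, $b=x_2/(2n)$, $\gamma=bx_4/k$, $\gamma'=ax_4/k$ and $P=\sum_{i\ge5}p_i$. Expanding gives

$$p_1=-aW,\qquad p_2=-bW-\gamma,\qquad P+\frac{p_1+p_2}k=-\gamma'-\Big(1+\frac1k\Big)\gamma,$$

$$x^TMx=\kappa(\gamma-p_4-P).$$

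As $p_4+P\le\Pi$, it suffices to show $\gamma\ge-3\Pi$. Suppose instead that $\gamma<-3\Pi$. The left-hand sides of the first three identities are at most $\Pi$. So both $bW$ and $\gamma'$ are at least $|\gamma|-\Pi>2|\gamma|/3$, and their product exceeds $4\gamma^2/9$. But this product equals $aW\gamma=p_1|\gamma|<\gamma^2/3$, a contradiction. ∎

**Theorem 3.** *Let $n\ge5$ and $Kn\ge200$, and let $(\beta,\theta,\tau)$ be admissible for $(n,\kappa)$. Then $|\beta|<28/\sqrt{Kn}$. If also $\tau\le1/\sqrt K$, then $\theta\le C/(K^{3/2}n)$ for an absolute constant $C$.*

*Proof.* The first claim follows from Lemma 7. For the second, run the algorithm on Problem 4.2, with $\varepsilon$ so small that main iteration $j+1$ takes place. Let $(x,s)$ be the iterate at its beginning. By Lemma 2, it agrees with $(\hat x,\hat s)$ up to constant factors.

The feasibility step satisfies

$$\Delta s=M\Delta x-\theta\nu r^0,\qquad\Delta x/x+\Delta s/s=\beta e.\tag{13}$$

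It preserves positivity and $|\beta|<2$. The second equation therefore gives $|\Delta x|\lesssim\hat x$ and $|\Delta s|\lesssim\hat s$. Put $\xi=k^{-1/2}+\theta$, so that $|\beta|\lesssim\xi$. We now use the two equations of (13) in turn.

Row 3 of the first equation gives $|\Delta x_4|\lesssim\xi\nu$. By symmetry $\Delta x_5=\dots=\Delta x_n$, so row 1 gives $|\Delta x_5|\lesssim\xi\nu$. The second equation then gives $|\Delta s_4|,|\Delta s_5|\lesssim\xi$.

Since $|\Delta x_3|/k\lesssim\xi$, rows 4 and 5 give

$$|\Delta x_1+\Delta x_2|,\ |\Delta x_1+\Delta x_2/2|\lesssim\xi kn.$$

Hence $|\Delta x_1|,|\Delta x_2|\lesssim\xi kn$. By the second equation, $|\Delta s_1|,|\Delta s_2|\lesssim\xi\nu/(kn)$.

Finally, rows 1 and 2 give

$$\theta\nu(2r_2^0-r_1^0)=\Delta s_1-2\Delta s_2-\frac{\Delta x_4}{kn}.$$

By (12), $\theta\le C_1(k^{-1/2}+\theta)/(kn)$ for an absolute constant $C_1$. If $kn\ge2C_1$, then $\theta\le2C_1/(k^{3/2}n)$. Otherwise $k^{3/2}n$ is bounded and $\theta<1$ suffices. Since $K\le4k$, the claim follows. ∎

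Each main iteration multiplies the residual by exactly $1-\theta$. So when $K^{3/2}n\ge2C$, an admissible triple with $\tau\le1/\sqrt K$ needs at least $K^{3/2}n\log(\|r^0\|/\varepsilon)/(2C)$ main iterations. Table 1 collects the results.

Table 1: Orders of the parameters, with absolute constants omitted.

| Parameter | Used in [6] | Sufficient | Limit |
|---|---|---|---|
| $\lvert\beta\rvert$ | $K^{-3/2}n^{-1/2}$ | $K^{-1/2}n^{-1/2}$ | $K^{-1/2}n^{-1/2}$, for all $\theta,\tau$ |
| $\theta$ | $K^{-5/2}n^{-1}$ | $K^{-3/2}n^{-1}$ | $K^{-3/2}n^{-1}$, if $\tau\le K^{-1/2}$ |
| $\tau$ | $K^{-3/2}$ | $K^{-1/2}$ | $K^{-1/2}$, as a radius of convergence of (4) |

## 5. Concluding remarks

The largest admissible $|\beta|$ in the algorithm of [6] has order $1/\sqrt{(1+4\kappa)n}$ when $n\ge5$ and $(1+4\kappa)n\ge200$. This answers the closing question of [6] up to an absolute constant. Full Newton centering has worst-case radius of convergence of order $1/\sqrt{1+4\kappa}$, uniformly in the dimension.

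We have not optimized $c$. With the present value, the new ranges exceed those of [6] numerically only for very large $\kappa$. Our lower bounds concern fixed parameters, and we have not determined whether the bound on $\theta$ persists for thresholds much larger than $1/\sqrt K$.

## Appendix. Proof of Lemma 4

By homogeneity, fix $b$ with $\sqrt K\|b\|=1$. We build vectors $m^1,m^2,\dots$ of moderate 2-norm such that $m^1$ dominates a multiple of $|Nb|$, and one step of (6) leads from $m^j$ to $m^{j+1}$.

These vectors are averages over random chains of holomorphic discs, a device familiar from analytic martingales [11]. The discs exist because certain equations with real data have only real solutions. A property of this kind is known for the central curve of a linear program [12].

We use the following form of Rouché's principle [13, §2]. Let $\Omega\subset\mathbf C^n$ be bounded and open. Let $F_t$ be maps into $\mathbf C^n$ that are holomorphic near $\bar\Omega$, have no zeros on $\partial\Omega$, and depend continuously on $t$ in a connected set. Then the number of zeros in $\Omega$, counted with multiplicity, is finite and independent of $t$. Each multiplicity is a positive integer, and it equals one exactly when the Jacobian is nonsingular.

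**Lemma A1.** *Let $a,h\in\mathbf R^n$ with $|a|=\alpha e$ and $\alpha>1$. Consider*

$$a\sinh L=N(a\cosh L+tb)+h,\qquad L\in\mathbf C^n,\quad|\operatorname{Im}L|<\tfrac\pi2e.\tag{14}$$

*If (14) is solvable for one complex $t$ with $|t|<1$, then it has a unique solution $L(t)$ for every such $t$. This solution is holomorphic in $t$ and continuous in $(t,h)$, and $L(0)$ is real.*

*Proof.* Write $L=\varphi+\mathrm i\psi$ and $p=a\sin\psi$. The imaginary part of (14) is

$$p\cosh\varphi=N\big(p\sinh\varphi+(\operatorname{Im}t)b\big).\tag{15}$$

By Lemma 3, (15) implies

$$\|p\cosh\varphi\|\le|\operatorname{Im}t|.\tag{16}$$

In particular, $|\sin\psi|\le e/\alpha$.

The real part of (14) reads $y=Nr$, where $y=a\sinh\varphi\cos\psi-h$ and $r=a\cosh\varphi\cos\psi+(\operatorname{Re}t)b$. Here $|r|\le|y|+|h|+\alpha e+|b|$. So Lemma 3 bounds $y$, and hence $\varphi$. All solutions for $|t|<1$ thus lie in one compact subset of the domain. By Rouché's principle, their number is constant.

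For $t=0$, all solutions are real by (16). For two of them, $|\cosh\varphi-\cosh\varphi'|\le|\sinh\varphi-\sinh\varphi'|$. Lemma 3, with zero in place of $b$, gives $\varphi=\varphi'$. Likewise, $az\cosh\varphi=N(az\sinh\varphi)$ forces $z=0$, so the Jacobian is nonsingular.

The constant number of solutions is therefore one. The implicit function theorem gives the remaining claims. ∎

Call $(t,\varphi,p)$ a *state* if $|t|<1$, $\varphi,p\in\mathbf R^n$ and (15) holds. By (16), $|p|<e$. Given a state and a vector $a$ as in Lemma A1, the point $\varphi+\mathrm i\arcsin(p/a)$ solves (14) for a real $h$. We call the resulting function $L(\cdot)$ the *disc* through the state. Every $t'$ with $|t'|<1$ gives a new state $(t',\operatorname{Re}L(t'),a\sin\operatorname{Im}L(t'))$.

Fix sign vectors $\sigma^1,\sigma^2,\dots\in\{-1,1\}^n$, and put $R_j=1-2^{-j}$ and $\alpha_j=1+2^{-j}$. Start from the state $(t_0,\varphi^0,p^0)=(0,0,0)$. For $j\ge1$:

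- Let $L^j$ be the disc through state $j-1$ for $a=\alpha_j\sigma^j$.
- Draw $t_j$ from the circle $|t|=R_j$ according to the Poisson kernel with pole $t_{j-1}$.
- Let $(t_j,\varphi^j,p^j)$ be the state given by $L^j$ at $t_j$.

State $j$ is a continuous function of $t_1,\dots,t_j$. By rotation invariance, $t_j$ is uniformly distributed on its circle. Define

$$m^j=\mathbf E|\sinh\varphi^j|.$$

This vector depends only on $\sigma^1,\dots,\sigma^j$.

Let $f$ be a continuous real function on $\mathbf R\times(-1,1)$. Suppose that $\varphi+\mathrm i\psi\mapsto f(\varphi,\pm\alpha_j\sin\psi)$ is subharmonic for $|\psi|<\arcsin(1/\alpha_j)$. Its composition with each component of $L^j$ is then subharmonic, so componentwise

$$\mathbf Ef(\varphi^j,p^j)\ge\mathbf Ef(\varphi^{j-1},p^{j-1}).\tag{17}$$

The convex function $|\sinh\varphi|$ gives $m^j\le m^{j+1}$.

**Lemma A2.** *For $j\ge1$, we have $\|m^j\|\le\sqrt j$ and $(m^j)^2\le2^{1+j/2}\,\mathbf E(\cosh\varphi^j-e)$.*

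*Proof.* On each disc, $\operatorname{Re}\sinh^2L=\sinh^2\varphi\cos^2\psi-\cosh^2\varphi\sin^2\psi$ is harmonic. It lies between $\sinh^2\varphi-2p^2\cosh^2\varphi$ and $\sinh^2\varphi$. With (16), this yields

$$\mathbf E\|\sinh\varphi^j\|^2\le\mathbf E\|\sinh\varphi^{j-1}\|^2+2\mathbf E(\operatorname{Im}t_j)^2\le\mathbf E\|\sinh\varphi^{j-1}\|^2+1.$$

Hence $\mathbf E\|\sinh\varphi^j\|^2\le j$, which proves the first claim. By the Cauchy–Schwarz inequality,

$$(m^j)^2\le\mathbf E(\cosh\varphi^j-e)\,\mathbf E(\cosh\varphi^j+e).$$

Each component of the last factor is at most $1+\sqrt{1+j}\le2^{1+j/2}$. ∎

**Lemma A3.** *For $j\ge1$, there is an $r\in\mathbf R^n$ with*

$$\sigma^{j+1}r\ge2^{-1-3j/2}(m^j)^2,\qquad|Nr|\le2^{j+2}m^{j+1}.$$

*Proof.* Put $\alpha=\alpha_{j+1}$ and

$$f(\varphi,p)=\alpha-\sqrt{\alpha^2-p^2}\,\cosh\varphi-2^{-j}(\cosh\varphi-1).$$

For $1\le i\le j$, let $g(\psi)=\sqrt{\alpha^2-\alpha_i^2\sin^2\psi}$ on $|\psi|<\arcsin(1/\alpha_i)$. Then $0<g\le\alpha$ and

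$$-(g+g'')=\frac{\alpha^2(\alpha_i^2-\alpha^2)}{g^3}\ge2(\alpha_i-\alpha)\ge2^{-j}.$$

The Laplacian of $f(\varphi,\pm\alpha_i\sin\psi)$ is $(-g-g''-2^{-j})\cosh\varphi\ge0$. So (17) applies at steps $1,\dots,j$. Since $f(0,0)=0$, we obtain $\mathbf Ef(\varphi^j,p^j)\ge0$.

Now write $L=L^{j+1}$ and $a=\alpha\sigma^{j+1}$, and define

$$r=a\,\mathbf E\big(\cosh L(0)-\operatorname{Re}\cosh L(t_j)\big).$$

Since $L(0)$ is real, $\cosh L(0)\ge e$. Therefore

$$\sigma^{j+1}r\ge\mathbf E\Big(\alpha e-\sqrt{\alpha^2e-(p^j)^2}\,\cosh\varphi^j\Big)\ge2^{-j}\,\mathbf E(\cosh\varphi^j-e).$$

Lemma A2 gives the first inequality.

For the second, subtract the real parts of (14) at $0$ and $t_j$, and use $\mathbf Et_j=0$. This gives

$$Nr=a\,\mathbf E\big(\sinh L(0)-\operatorname{Re}\sinh L(t_j)\big).$$

By subharmonicity, $|\sinh L(0)|$ is at most the uniform mean of $|\sinh\operatorname{Re}L|$ over $|t|=R_{j+1}$. The Poisson kernel with pole $t_j$ is at least $1/H$ times the uniform density, where $H=(R_{j+1}+R_j)/(R_{j+1}-R_j)$. Hence $\mathbf E|\sinh L(0)|\le Hm^{j+1}$. Also $\mathbf E|\operatorname{Re}\sinh L(t_j)|\le m^j\le m^{j+1}$. Finally, $\alpha(H+1)=2^{j+2}\alpha_{j+1}R_{j+1}\le2^{j+2}$. ∎

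*Proof of Lemma 4.* Given $\sigma^1,\dots,\sigma^j$ and $l\ge0$, let $\lambda$ attain the maximum in (7) for $y=m^j$. Choose $\sigma^{j+1}$ with $\sigma^{j+1}\lambda=|\lambda|$. Lemma A3 and monotonicity give

$$\|m^j\|_{(l+1)}^2\le2^{1+3j/2}\lambda^Tr\le2^{1+3j/2}\|Nr\|_{(l)}\le B_j\|m^{j+1}\|_{(l)},\qquad B_j=2^{3+5j/2}.$$

Now fix $l$. Take $\sigma^1=e$ and choose $\sigma^2,\dots,\sigma^{l+1}$ successively in this way, lowering the index of the seminorm by one each time. Since $\|m^{l+1}\|\le\sqrt{l+1}\le B_j$ for all $j>l$,

$$\|m^1\|_{(l)}\le\|m^{l+1}\|^{2^{-l}}\prod_{j=1}^lB_j^{2^{-j}}\le\prod_{j=1}^\infty B_j^{2^{-j}}=2^8.$$

It remains to compare $Nb$ with $m^1$. We have $L^1(0)=0$, and differentiating (14) gives $\alpha_1(L^1)'(0)=Nb$. Thus

$$m^1\ge\mathbf E|\varphi^1|\ge\big|\mathbf E(\varphi^1\cos\arg t_1)\big|=\frac{R_1}{2\alpha_1}|Nb|=\frac{|Nb|}6.$$

So $\|Nb\|_{(l)}\le6\cdot2^8=1536$ for every $l$. ∎
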